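# Byzantine Distributed Linear Regression Beyond the Breakdown Point: Optimal List Size and Success Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta and Vaidya showed that norm filtering recovers the parameter of a distributed linear regression problem if the fraction $f/n$ of Byzantine agents is below $1/(1+2\kappa)$, where $\kappa$ is a condition number of the honest data. From $1/(1+\kappa)$ onwards, the parameter need not be identifiable. We study what their assumptions on the costs still allow, for every $f<n$. We prove that at most $(1-f/n)^{-\kappa}$ parameter values are consistent with the agents' data, in any dimension. We also give a randomized gradient method, with $O(nd)$ work per iteration, that converges linearly to the true parameter with probability arbitrarily close to $(1-f/n)^{\kappa}$. Explicit regression instances show that both bounds are exactly optimal, for every rational $\kappa\ge1$ and infinitely many values of $f/n$. For $f<n/2$, the exponent is determined up to rounding and a factor $1/\ln 2$. The results hold for general smooth convex costs with a common minimizer, and assume no probability distribution on the data.

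## 1 Introduction

A server wants to compute a parameter $w^*\in\mathbb R^d$ with the help of $n$ agents. Each honest agent $i$ holds data $(X_i,Y_i)$ with $Y_i=X_iw^*$, and reports gradients of its squared error. Up to $f$ agents are Byzantine and may report anything. Gupta and Vaidya [1] analyzed this problem using two constants: a Lipschitz constant $\mu$ for each honest gradient, and a strong convexity constant $\lambda$ for the honest average cost. With $\kappa=\mu/\lambda$, their Theorem 1 gives convergence to $w^*$ when $f/n<1/(1+2\kappa)$.

If the server must always return the correct point, this threshold cannot be raised past $1/(1+\kappa)$. At that fraction, the same data can have two valid explanations. Two explanations, however, still leave the server an even chance of success, and a list of two candidates would always contain $w^*$.

We ask how fast the ambiguity grows past the threshold. It is not clear in advance that it is bounded in terms of $f/n$ and $\kappa$. There are $\binom nf$ possible honest sets, the dimension is unrestricted, and different explanations may lie arbitrarily close to each other. We show that $f/n$ and $\kappa$ do control the ambiguity, through the quantity $(1-f/n)^{-\kappa}$.

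## 2 Summary of Contributions

Let $\alpha=1-f/n$. We allow any $f<n$.

1. **Lower bound (Theorem 1).** For every rational $\kappa\ge 1$ and infinitely many $\alpha$, there are regression instances with $\alpha^{-\kappa}$ valid explanations. On them, no algorithm can guarantee success with probability above $\alpha^\kappa$, even if it sees all the data.
2. **Matching bound on the list size (Theorem 2).** No instance has more than $\alpha^{-\kappa}$ valid explanations.
3. **Matching algorithm (Theorem 3).** For any $\varepsilon\in(0,1]$, gradient descent with randomly reweighted agents converges to $w^*$ with probability at least $e^{-\varepsilon}\alpha^{(1+\varepsilon)\kappa}$. The rate is linear and depends only on $\kappa$, $\alpha$ and $\varepsilon$.
4. **Noise (Theorem 4).** If the honest gradients have errors of norm at most $D$, the algorithm reaches error $O_\varepsilon(D/\lambda)$ with the same probability. This order is optimal, and the constant does not depend on $f/n$ or $\kappa$.

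The bounds coincide, for example, whenever $1/\alpha$ and $\kappa$ are integers and $\kappa$ divides $n-f$. For $f<n/2$ a small gap remains in the exponent; see (4).

## 3 Related Work

The relevant literature falls into four groups.

### 3.1 Byzantine fault tolerant distributed optimization

Exact recovery with certainty is characterized by $2f$-redundancy [2]. Allouah et al. [3] proved that the breakdown point under $(G,B)$-gradient dissimilarity is $1/(2+B^2)$. The assumptions of [1] imply this dissimilarity with $G=0$ and $1+B^2=\kappa$, which corresponds to the threshold $1/(1+\kappa)$. The two-point case of Theorem 1 is essentially their two-scenario argument. Recent work obtains accelerated rates below the breakdown point [4]. Our results concern what happens above it.

### 3.2 List-decodable regression

Returning a list of candidates is a standard response to a corrupted majority [5]. For regression it was first studied in [6, 7]. The closest result to Theorem 2 is due to Karmalkar, Klivans and Kothari [6]. They obtain a list of size $O(1/(\alpha-\delta))$ if every nonzero vector is orthogonal to less than a fraction $\delta<\alpha$ of the honest data. They also show that a list of size $d$ can be necessary without this condition.

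In our setting, a vector can be orthogonal to the data of a fraction $1-1/\kappa$ of the honest agents. Their argument therefore stops at $f/n<1/\kappa$. Their lower bound is compatible with Theorem 2, because $\kappa\ge d$ when each agent holds a single data point.

Results on regression from batches [8, 9] assume that all honest batches are sampled from one distribution. Lists of models have also been proposed for federated learning [10]. In our setting the honest data are arbitrary, and every single agent's data may be insufficient to determine $w^*$.

### 3.3 Random sampling

As in RANSAC [11], the server could sample agents and hope that all of them are honest. For regression, the matrix Chernoff bound [12] shows that $O(\kappa\log 2d)$ random honest agents are likely to determine $w^*$. This gives success probability $\Omega(\alpha^{O(\kappa\log 2d)})$. For convex costs, stochastic gradient descent [13] similarly gives $\Omega(\alpha^{O(\kappa\log(1/\zeta))})$ for relative error $\zeta$. These guarantees vanish as $d\to\infty$ or $\zeta\to0$. We remove both logarithms and find the exact constant in the exponent. We know of no earlier bound, valid for all $f/n$, that is independent of $n$, $d$ and $\zeta$.

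### 3.4 Entropy inequalities and localization

Lemma 1 extends the uniform-cover case of Shearer's inequality [14], and our examples are the product sets that are extremal for that inequality. Reweighting a measure by linear functions is the idea behind Eldan's stochastic localization [15]; see [16, 17] for related proofs of entropy inequalities. We use this idea twice: on the candidates in Lemma 1, and on the agents in the algorithm.

### Paper Organization

Sections 4 and 5 fix the notation and the model. Section 6 bounds the list size. Sections 7 and 8 present the algorithm and its guarantee. Section 9 works through an example, and Section 10 concludes. Noise is treated in Appendix A, and the proofs are in Appendix B.

## 4 Notations

We write $[n]=\{1,\dots,n\}$. For $v\in\mathbb R^d$, $v[j]$ is the $j$-th coordinate and $\|v\|$ is the Euclidean norm. The standard basis is $e_1,\dots,e_d$. Logarithms are natural, and $0\ln(1/0)=0$. Throughout,
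$$h=n-f\ge1,\qquad \alpha=h/n,\qquad \kappa=\mu/\lambda .$$

## 5 Optimization Framework

Each honest agent $i$ has a differentiable convex cost $C_i:\mathbb R^d\to\mathbb R$. We assume that there is a set $\mathcal H$ of $h$ honest agents with the following properties.

**(A1) Strong convexity.** The average $C_{\mathcal H}=\frac1h\sum_{i\in\mathcal H}C_i$ is $\lambda$-strongly convex, with $\lambda>0$.

**(A2) Common minimizer and smoothness.** For each $i\in\mathcal H$, the point $w^*$ minimizes $C_i$, and $\nabla C_i$ is $\mu$-Lipschitz.

These follow from the assumptions with the same names in [1]. They agree with those assumptions when exactly $f$ agents are faulty, as in all our examples. They imply $\kappa\ge1$. We treat every agent outside $\mathcal H$ as faulty, and we do not assume an honest majority.

The server knows $n,f,\mu,\lambda$, a point $w^0$, and a radius $R>0$ with $\|w^0-w^*\|\le R$. In iteration $t$ it broadcasts $w^t$ and receives vectors $g_1^t,\dots,g_n^t$, where $g_i^t=\nabla C_i(w^t)$ for $i\in\mathcal H$. The faulty agents know all the costs and the entire past, including the server's past random choices. They do not know its future random choices.

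### 5.1 Least Squares Regression

For $C_i(w)=\frac12\|X_iw-Y_i\|^2$, the assumptions hold if $Y_i=X_iw^*$ and $X_i^TX_i\preceq\mu I$ for all $i\in\mathcal H$, and $\frac1h\sum_{i\in\mathcal H}X_i^TX_i\succeq\lambda I$.

### 5.2 Consistent Points

Suppose that the agents present differentiable convex costs $C_1,\dots,C_n$. Call a point $w$ **consistent** if some set $\mathcal H_w\subseteq[n]$ of size $h$ satisfies (A1) and (A2) with $w^*=w$. The set $\mathcal H_w$ determines $w$, so there are finitely many consistent points.

Let $L(n,f,\kappa)$ be the largest possible number of consistent points, over all dimensions and all costs. Rescaling the costs shows that this number depends on $\mu$ and $\lambda$ only through $\kappa$.

## 6 Bounds on the List Size

### 6.1 Lower Bound

**Theorem 1.** *In each of the following cases there is a least squares instance with a set $S$ of consistent points whose pairwise distances are at least $1$.*

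*(a) Let $a\ge b$, $m$ and $k$ be positive integers. Let $\kappa=a/b$, $h=ak$ and $n=akm^b$. Then one can take $|S|=m^a=\alpha^{-\kappa}$.*

*(b) Let $f<n$ and $\kappa\ge1$ be arbitrary. Put $k=\lceil h/\kappa\rceil$ and $d=\lfloor h/k\rfloor$. For any positive integers $m_1,\dots,m_d$ with $k\sum_j(m_j-1)\le f$, one can take $|S|=\prod_jm_j$.*

*Moreover, consider any randomized algorithm that sees all the data and outputs at most $N$ points. For some valid choice of the honest set, the probability that it outputs a point at distance less than $1/2$ from $w^*$ is at most $N/|S|$.*

*Proof.* See Appendix B.1. ∎

Two choices in (b) are worth recording. Taking every $m_j=\lfloor1/\alpha\rfloor$ gives $\lfloor 1/\alpha\rfloor^d$ points. If $f\le n/2$, taking $m_j\in\{1,2\}$ gives $2^{\lfloor f/k\rfloor}$ points.

### 6.2 Upper Bound

The upper bound rests on an entropy inequality. Let $S$ be the set of consistent points of an instance, and fix one set $\mathcal H_w$ for each $w\in S$.

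**Lemma 1.** *Let $\nu$ be a probability distribution on $S$, and let $\pi_i=\nu\{w:i\in\mathcal H_w\}$. Then*
$$\sum_{w\in S}\nu(w)\ln\frac1{\nu(w)}\;\le\;\frac\kappa h\sum_{i=1}^n\pi_i\ln\frac1{\pi_i}. \tag{1}$$

*Proof.* See Appendix B.2. ∎

**Theorem 2.** *For all $f<n$ and $\kappa\ge1$,*
$$L(n,f,\kappa)\le\Big(\frac n{n-f}\Big)^{\kappa}. \tag{2}$$
*Equality holds for the parameters of Theorem 1(a).*

*Proof.* See Appendix B.3. ∎

For regression, the gradients at $0,e_1,\dots,e_d$ determine each honest cost up to a constant. The server can assign the zero cost to any agent whose answers fit no convex quadratic, and then enumerate the consistent points. This deterministic, exponential-time procedure always returns a list containing $w^*$. The list has at most $N$ elements whenever
$$f/n<1-(N+1)^{-1/\kappa}. \tag{3}$$

Now let $f\le n/2$, and suppose for simplicity that $h/\kappa$ is an integer. Theorems 1(b) and 2 give
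$$2^{\lfloor\kappa f/h\rfloor}\;\le\; L(n,f,\kappa)\;\le\;(1+f/h)^\kappa\;\le\; e^{\kappa f/h}. \tag{4}$$
Thus, for large $\kappa$, allowing $N\ge2$ candidates improves the tolerance in [1] by a factor of order $\ln N$, and by no more.

Theorem 2 also has a geometric reading. Given $n\ge d$ lines in $\mathbb R^d$, with $d\ge2$, let $C_i$ be half the squared distance to the $i$-th line. A point where $d$ mutually orthogonal lines meet is consistent for $h=d$ and $\kappa=d/(d-1)$. Hence there are at most $(n/d)^{d/(d-1)}$ such points, and the grid attains this number. Without orthogonality this is the joints problem, whose sharp constant is larger for $d\ge3$ [18].

## 7 Algorithm: Gradient Descent with Random Reweighting

Fix $\varepsilon\in(0,1]$ and define
$$\delta=\frac{\varepsilon}{10},\qquad \ell=2+\ln\frac1\delta,\qquad \Lambda=1+\kappa\ln\frac1\alpha,\qquad \theta=\frac{\delta^2}{16\kappa\ell\Lambda},$$
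$$\eta=\frac{\big((1+2\delta)\kappa-1\big)\theta}{\delta\mu},\qquad s=\frac{\sqrt{\delta/\kappa}}{1+5\delta},\qquad \rho_t=R\sqrt{\frac{2\kappa\ell}{\delta}}\,(1-\theta)^{t/2}.$$
The server stores an estimate $w^t$ and a probability vector $q^t$ on the agents. Initially $q_i^0=1/n$. Each iteration has three steps.

**S1 (cap).** Collect the vectors $g_i^t$. Scale down every vector of norm above $2\mu\rho_t$ to that norm, and leave the others unchanged. Call the results $\hat g_i^t$.

**S2 (descend).** Compute
$$v^t=\sum_{i=1}^nq_i^t\,\hat g_i^t,\qquad w^{t+1}=w^t-\eta v^t .$$

**S3 (reweight).** Draw a fresh standard Gaussian vector $z^t\in\mathbb R^d$. With $\sigma_t=s/(2\mu\rho_t)$ and $u_i^t=\sigma_t(\hat g_i^t-v^t)$, set
$$q_i^{t+1}=\frac{q_i^t\exp\big(\langle z^t,u_i^t\rangle-\frac12\|u_i^t\|^2\big)}{\sum_{j}q_j^t\exp\big(\langle z^t,u_j^t\rangle-\frac12\|u_j^t\|^2\big)}. \tag{5}$$

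Step S1 is the norm cap of [1], except that its level follows a fixed schedule. A level chosen by ranking the norms could be controlled by a faulty majority.

### 7.1 Computational Complexity

An iteration uses $O(nd)$ arithmetic operations, $n$ exponentials and $d$ Gaussian samples. The server keeps $O(n+d)$ numbers between iterations.

### 7.2 Intuition

Suppose that descent has stalled, so that $v^t=0$, at a point other than $w^*$. The honest gradients have a nonzero average there, which the faulty agents must be cancelling. The server cannot tell which side is right. It therefore picks a random direction and shifts weight towards the agents whose gradients point that way.

Since the honest gradients are correlated, the honest weights tend to rise or fall together. Claim 1 below quantifies this correlation. To second order, it is exactly enough to keep the $\kappa$-th power of the geometric mean of the numbers $hq_i^t$, $i\in\mathcal H$, from decreasing in expectation. This quantity starts at $\alpha^\kappa$ and never exceeds $1$. It should therefore stay away from zero with probability at least about $\alpha^\kappa$.

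## 8 Convergence Analysis

We begin with a known consequence of the assumptions, the strong growth condition (cf. [13]).

**Claim 1.** *Under (A1)–(A2), for every $w\in\mathbb R^d$,*
$$\frac1h\sum_{i\in\mathcal H}\|\nabla C_i(w)\|^2\le\kappa\,\|\nabla C_{\mathcal H}(w)\|^2 .$$

*Proof.* See Appendix B.4. ∎

For $p>0$ and a probability vector $q$ with positive entries, define
$$\Psi(q)=\prod_{i\in\mathcal H}(hq_i)^{p/h}.$$
The inequality of arithmetic and geometric means gives $\Psi(q)\le1$. The next lemma describes one reweighting step.

**Lemma 2.** *Let $u_1,\dots,u_n$ lie in a ball of radius $s$ and satisfy $\sum_iq_iu_i=0$. Let $\bar u=\frac1h\sum_{i\in\mathcal H}u_i$, and obtain $q'$ from $q$ by rule (5). Then*
$$\mathbb E\,\Psi(q')\ge\Psi(q)\exp\Big(\frac p2\Big[(p-p^2s^2)\|\bar u\|^2-\frac1h\sum_{i\in\mathcal H}\|u_i\|^2\Big]\Big).$$

*Proof.* See Appendix B.5. ∎

**Theorem 3.** *Assume (A1)–(A2) and $f<n$. For every strategy of the faulty agents,*
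$$\mathbb P\big(\|w^t-w^*\|\le\rho_t\ \text{ for all }t\ge0\big)\;\ge\;e^{-\varepsilon}\alpha^{(1+\varepsilon)\kappa}.$$

*Proof.* See Appendix B.6. ∎

For fixed $\varepsilon$, a successful run reaches error $\zeta\le R/2$ within $O\big(\kappa\Lambda\ln(\kappa R/\zeta)\big)$ iterations. Letting $\varepsilon\to0$ and comparing with Theorem 1, we obtain the exact limit on all algorithms: for the parameters of Theorem 1(a), the supremum of the worst-case probability of converging to $w^*$ equals $(1-f/n)^\kappa$.

The guarantee holds against every strategy, so it can be amplified by running the algorithm several times in succession. After $\lceil e^{\varepsilon}\alpha^{-(1+\varepsilon)\kappa}\ln(1/\omega)\rceil$ runs of length $T$, some output is within $\rho_T$ of $w^*$ with probability at least $1-\omega$.

## 9 Numerical Example

Let $d=h=4$. Each agent holds one equation of the form $w[j]=y$, and the agents assigned to coordinate $j$ claim the values $1,\dots,m_j$. Then $\mu=1$, $\lambda=1/4$ and $\kappa=4$. Theorem 1 of [1] covers $f/n<1/9$. The table compares the number of consistent points in these instances with the bound (2). That bound applies to all instances with the same $f/n$ and $\kappa$, whatever their size and dimension.

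| $f/n$ | $(m_1,m_2,m_3,m_4)$ | consistent points | bound $\alpha^{-4}$ |
|---|---|---|---|
| $1/5$ | $(2,1,1,1)$ | 2 | 2.44 |
| $1/3$ | $(2,2,1,1)$ | 4 | 5.06 |
| $3/7$ | $(2,2,2,1)$ | 8 | 9.38 |
| $1/2$ | $(2,2,2,2)$ | 16 | 16 |
| $3/5$ | $(3,3,2,2)$ | 36 | 39.06 |
| $2/3$ | $(3,3,3,3)$ | 81 | 81 |

For instance, suppose that $\kappa=4$ and half of the agents are faulty. Random reweighting then finds $w^*$ with probability arbitrarily close to $1/16$, and no algorithm can guarantee more.

## 10 Conclusion

The ratio $\mu/\lambda$, which sets the fault tolerance threshold in [1], also governs what is possible beyond that threshold. At most $(1-f/n)^{-\mu/\lambda}$ answers are consistent with the data. A simple gradient method finds the correct one with essentially the reciprocal probability, and regression instances show that neither statement can be improved in general.

We have not determined $L(n,f,\kappa)$ exactly for all parameters. In particular, when $f/n$ is small and $\kappa f/h$ is large, the base of the exponential in (4) lies between $2$ and $e$. Its value remains open.

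## A Appendix: Noisy Gradients

We now allow errors in the honest reports, as in the noise model of [1].

**(N) Bounded noise.** For $i\in\mathcal H$, $g_i^t=\nabla C_i(w^t)+\xi_i^t$ with $\|\xi_i^t\|\le D$. The adversary may choose the errors, knowing the past.

**Theorem 4.** *Assume (A1), (A2), (N) and $f<n$, and let $D^*=\sqrt{2\ell/\delta^3}\;D/\lambda$. For every $T$ with $\rho_T\ge D^*$ and every strategy of the adversary,*
$$\mathbb P\big(\|w^t-w^*\|\le\rho_t\ \text{ for all }t\le T\big)\;\ge\;e^{-\varepsilon}\alpha^{(1+\varepsilon)\kappa}.$$

*Proof.* See Appendix B.6. ∎

If $D>0$, stopping at the last such $T$ gives error at most $2D^*$ on this event. If there is no such $T$, then $w^0$ already has error below $D^*$. Unlike the radius in Theorem 6 of [1], $D^*$ does not depend on $f/n$.

The order $D/\lambda$ is necessary even without faults. Let $w^0=0$ and $R\ge D/\lambda$, and let every agent report $\lambda w$ at the point $w$. These reports satisfy (N) for the costs $\frac\lambda2\|w-w^*\|^2$ with $w^*=(D/\lambda)e_j$, for each $j\in[d]$. So no algorithm can guarantee error below $D/(\sqrt2\lambda)$ with probability above $1/d$.

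## B Appendix: Proofs

### B.1 Proof of Theorem 1

In both constructions, $\mu=1$ and $\lambda=1/\kappa$.

**(a)** Let $d=a$. For $j\in[a]$, let $J_j=\{j,\dots,j+b-1\}$, with indices taken modulo $a$. Each coordinate lies in exactly $b$ of these $a$ sets. For every $j\in[a]$ and $y\in[m]^{J_j}$, create $k$ agents with cost
$$\tfrac12\sum_{r\in J_j}(w[r]-y[r])^2 .$$
There are $akm^b=n$ agents. Each Hessian is a coordinate projection, so each gradient is $1$-Lipschitz.

Let $S=[m]^a$. For $w\in S$, let $\mathcal H_w$ consist of the agents whose $y$ is the restriction of $w$ to their set $J_j$. There are $ak=h$ of them, and $w$ minimizes all their costs. Their average Hessian is $(b/a)I=\lambda I$. Hence $w$ is consistent. Finally, $|S|=(m^b)^{a/b}=\alpha^{-\kappa}$.

**(b)** Since $\kappa\ge1$, we have $k\le h$, so $d\ge1$ and $kd\le h$. For every $j\in[d]$ and $y\in[m_j]$, create $k$ agents with cost $\frac12(w[j]-y)^2$. This uses $k\sum_jm_j\le f+kd$ agents. Give the zero cost to the remaining agents, of which there are at least $h-kd$.

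Let $S=\prod_j[m_j]$. For $w\in S$, let $\mathcal H_w$ consist of the $kd$ agents with $y=w[j]$, together with $h-kd$ agents of zero cost. The point $w$ minimizes all their costs, and their average Hessian is $(k/h)I\succeq\lambda I$. Hence $w$ is consistent.

**The bound on algorithms.** Take $w^0=0$ and $R=\max_{w\in S}\|w\|$, and let every agent act according to its assigned cost. For each $w\in S$, this is a valid execution with honest set $\mathcal H_w$ and $w^*=w$. The distribution of the output does not depend on $w$. Each output point is at distance less than $1/2$ from at most one element of $S$. The success probabilities therefore sum to at most $N$ over $w\in S$, and one of them is at most $N/|S|$. ∎

### B.2 Proof of Lemma 1

Fix $p>\kappa$. On the probability distributions on $S$, consider the continuous function
$$J(\nu)=\sum_w\nu(w)\ln\frac1{\nu(w)}-\frac ph\sum_i\pi_i\ln\frac1{\pi_i}.$$
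It vanishes at point masses. We show that every maximizer is a point mass. This gives $J\le0$, and (1) follows by letting $p\downarrow\kappa$.

Suppose that a maximizer $\nu$ is not a point mass. Let $W\sim\nu$ and $x=\mathbb EW$, so that $\mathbb E\|W-x\|^2>0$. For each $i$ with $\pi_i>0$, let $x_i=\mathbb E[W\mid i\in\mathcal H_W]$. All sums over $i$ below are restricted to these agents.

*A consequence of maximality.* For $j\in[d]$ and small $|t|$,
$$\nu_t(w)=\nu(w)\big(1+t\,(w-x)[j]\big)$$
is a probability distribution with the same support as $\nu$. Under $\nu_t$, the number $\pi_i$ becomes $\pi_i\big(1+t\,(x_i-x)[j]\big)$. The second derivative of $y\ln(1/y)$ is $-1/y$. Therefore
$$0\ge\frac{d^2}{dt^2}J(\nu_t)\Big|_{t=0}=-\mathbb E\big((W-x)[j]\big)^2+\frac ph\sum_i\pi_i\big((x_i-x)[j]\big)^2 .$$
Summing over $j$ gives
$$\frac ph\sum_i\pi_i\|x_i-x\|^2\le\mathbb E\|W-x\|^2. \tag{6}$$

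*A consequence of the assumptions.* The point $x_i$ is an average of minimizers of the convex function $C_i$, so it is also a minimizer. Hence $\|\nabla C_i(x)\|\le\mu\|x-x_i\|$. By (A1) and (A2), every $w\in S$ satisfies
$$\lambda\|x-w\|^2\le\frac1h\sum_{i\in\mathcal H_w}\langle\nabla C_i(x),x-w\rangle .$$
Taking the expectation over $w\sim\nu$, we get
$$\lambda\,\mathbb E\|W-x\|^2\le\frac1h\sum_i\pi_i\langle\nabla C_i(x),x-x_i\rangle\le\frac\mu h\sum_i\pi_i\|x_i-x\|^2. \tag{7}$$

Together, (6) and (7) give $\mathbb E\|W-x\|^2\le(\kappa/p)\,\mathbb E\|W-x\|^2$. This contradicts $p>\kappa$. ∎

### B.3 Proof of Theorem 2

We may assume that $S$ is nonempty. Apply Lemma 1 to the uniform distribution on $S$. Every $\mathcal H_w$ has size $h$, so the numbers $\pi_i/h$ sum to $1$. By concavity of the logarithm,
$$\ln|S|\le\kappa\sum_{i:\pi_i>0}\frac{\pi_i}h\ln\frac1{\pi_i}\le\kappa\ln\Big(\sum_{i:\pi_i>0}\frac1h\Big)\le\kappa\ln\frac nh .$$
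The statement about equality follows from Theorem 1(a). ∎

### B.4 Proof of Claim 1

A convex function $C$ with $\mu$-Lipschitz gradient satisfies
$$\|\nabla C(x)-\nabla C(y)\|^2\le\mu\langle\nabla C(x)-\nabla C(y),x-y\rangle$$
for all $x,y$ [19, Theorem 2.1.5]. Apply this to each $C_i$, $i\in\mathcal H$, with $x=w$ and $y=w^*$. Averaging gives
$$\frac1h\sum_{i\in\mathcal H}\|\nabla C_i(w)\|^2\le\mu\langle\nabla C_{\mathcal H}(w),w-w^*\rangle .$$
By (A1), $\|w-w^*\|\le\|\nabla C_{\mathcal H}(w)\|/\lambda$. The claim now follows from the Cauchy–Schwarz inequality. ∎

### B.5 Proof of Lemma 2

Let $A=\frac1h\sum_{i\in\mathcal H}\|u_i\|^2$, and let $Z(z)$ be the denominator in (5). Then
$$\Psi(q')/\Psi(q)=e^{p\langle z,\bar u\rangle-pA/2}\,Z(z)^{-p}.$$
Shift the Gaussian vector by $p\bar u$, and apply Jensen's inequality to the convex function $y\mapsto y^{-p}$:
$$\mathbb E\big[e^{p\langle z,\bar u\rangle}Z(z)^{-p}\big]=e^{p^2\|\bar u\|^2/2}\,\mathbb E\big[Z(z+p\bar u)^{-p}\big]\ge e^{p^2\|\bar u\|^2/2}\big(\mathbb E\,Z(z+p\bar u)\big)^{-p}.$$
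A direct computation gives $\mathbb E\,Z(z+p\bar u)=\sum_iq_ie^{p\langle\bar u,u_i\rangle}$.

Hoeffding's lemma [20] states that $\mathbb Ee^V\le e^{r^2/8}$ if $V$ has mean zero and takes values in an interval of length $r$. The numbers $p\langle\bar u,u_i\rangle$ have mean zero under $q$, and lie in an interval of length $2ps\|\bar u\|$. Hence
$$\mathbb E\,Z(z+p\bar u)\le e^{p^2s^2\|\bar u\|^2/2}.$$
Combining the three displays proves the lemma. ∎

### B.6 Proof of Theorems 3 and 4

We prove Theorem 4. Theorem 3 follows by taking $D=0$ and letting $T\to\infty$.

Put $p=(1+5\delta)\kappa$ and $c=(1+2\delta)\kappa-1>0$. The parameters of Section 7 satisfy
$$p^2s^2=\delta\kappa,\qquad c\theta/\eta=\delta\mu,\qquad \eta\le1/\mu,\qquad\theta\le1/4,\qquad \delta\le 1/10 .$$
Let $F_t=C_{\mathcal H}(w^t)-C_{\mathcal H}(w^*)$ and $G^t=\nabla C_{\mathcal H}(w^t)$. Smoothness and strong convexity give the standard bounds [19]
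$$\tfrac\lambda2\|w^t-w^*\|^2\le F_t\le\tfrac\mu2\|w^t-w^*\|^2,\qquad\|G^t\|^2\ge2\lambda F_t. \tag{8}$$
Define
$$\beta_t=\frac{pc\,\sigma_t^2}{\eta}=\frac{4\ell\Lambda}{(1+5\delta)\lambda\rho_t^2},\qquad U_t=(1-\theta)\beta_tF_t,\qquad M_t=\Psi(q^t)\,e^{-U_t}.$$
Then $0<M_t\le1$. Since $(1-\theta)\beta_{t+1}=\beta_t$, we also have $U_{t+1}=\beta_tF_{t+1}$.

Let $\tau$ be the first time $t$ with $\|w^t-w^*\|>\rho_t$, and let $\tau=\infty$ if there is none. We must bound $\mathbb P(\tau>T)$ from below.

**Step 1: one iteration.** Fix $t<T$. Condition on everything that happens before $z^t$ is drawn. This determines $q^t$, the reports $g_i^t$, and $w^{t+1}$. We show that if $t<\tau$, then the conditional expectation satisfies
$$\mathbb E\,M_{t+1}\ge e^{-\chi_t}M_t,\qquad\text{where }\ \chi_t=\frac{p^2\sigma_t^2D^2}{2\delta}=\frac{\kappa D^2}{8\mu^2\rho_t^2}. \tag{9}$$
We drop the superscript $t$ in this step.

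Since $D\le\lambda D^*\le\mu\rho_t$, every honest report has norm at most $\mu\rho_t+D\le2\mu\rho_t$. So step S1 changes no honest report. Let
$$\bar g=\frac1h\sum_{i\in\mathcal H}g_i,\qquad V=\frac1h\sum_{i\in\mathcal H}\|g_i-\bar g\|^2 .$$
The vectors $u_1,\dots,u_n$ have mean zero under $q$, and lie in the ball of radius $s$ around $-\sigma_tv$. Moreover, $\bar u=\sigma_t(\bar g-v)$ and $\frac1h\sum_{i\in\mathcal H}\|u_i\|^2=\|\bar u\|^2+\sigma_t^2V$. Put $B=p-p^2s^2-1=(1+4\delta)\kappa-1$. Lemma 2 gives
$$\ln\frac{\mathbb E\,\Psi(q^{t+1})}{\Psi(q^t)}\ge\frac{p\sigma_t^2}{2}\Big[B\|\bar g-v\|^2-V\Big]. \tag{10}$$

To separate the noise, we use $\|x+y\|^2\le(1+\delta)\|x\|^2+(1+1/\delta)\|y\|^2$ twice. First, $\|\bar g-G\|\le D$, so
$$\|\bar g-v\|^2\ge\frac{\|G-v\|^2}{1+\delta}-\frac{D^2}\delta .$$
Second, the exact honest gradients have variance at most $(\kappa-1)\|G\|^2$ by Claim 1, and the errors have variance at most $D^2$. So
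$$V\le(1+\delta)(\kappa-1)\|G\|^2+\frac{(1+\delta)D^2}{\delta}.$$
The constants satisfy $B\ge(1+\delta)c$, $\ (1+\delta)(\kappa-1)\le c-\delta\kappa$, and $B+1+\delta\le p$. Therefore
$$B\|\bar g-v\|^2-V\ge c\big(\|G-v\|^2-\|G\|^2\big)+\delta\kappa\|G\|^2-\frac{pD^2}\delta. \tag{11}$$

Since $\eta\le1/\mu$, smoothness gives
$$F_{t+1}-F_t\le-\eta\langle G,v\rangle+\frac\eta2\|v\|^2=\frac\eta2\big(\|G-v\|^2-\|G\|^2\big).$$
By (8), we also have $\delta\kappa\|G\|^2\ge2\delta\mu F_t=(2c/\eta)\,\theta F_t$. The right side of (11) is thus at least
$$\frac{2c}\eta\big(F_{t+1}-(1-\theta)F_t\big)-\frac{pD^2}\delta .$$
Multiplying by $p\sigma_t^2/2$ shows that the right side of (10) is at least $U_{t+1}-U_t-\chi_t$. As $U_{t+1}$ does not depend on $z^t$, this proves (9).

**Step 2: the initial value and the accumulated noise.** We have $\Psi(q^0)=\alpha^p\ge\alpha^\kappa e^{-5\delta\Lambda}$. By (8),
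$$U_0\le\beta_0\,\frac{\mu R^2}2\le\frac{2\kappa\ell\Lambda R^2}{\rho_0^2}=\delta\Lambda .$$
Next, $\sum_{t<T}\rho_t^{-2}\le1/(\theta\rho_T^2)$. Since $\rho_T\ge D^*$,
$$\sum_{t<T}\chi_t\le\frac{\kappa D^2}{8\mu^2\theta\rho_T^2}=\frac{2\ell\Lambda D^2}{\delta^2\lambda^2\rho_T^2}\le\delta\Lambda .$$
The stopped process $M_{\min(t,\tau)}$ satisfies the inequality in (9) for every $t<T$, because it is constant from time $\tau$ on. Taking expectations and iterating, we obtain
$$\mathbb E\,M_{\min(T,\tau)}\ge P,\qquad\text{where }P=\alpha^\kappa e^{-7\delta\Lambda}\ge e^{-2\Lambda}. \tag{12}$$

**Step 3: the value at failure.** Suppose that $\tau\le T$. By (8), $F_\tau>\lambda\rho_\tau^2/2$, and so
$$U_\tau\ge\frac{2(1-\theta)}{1+5\delta}\,\ell\Lambda\ge\ell\Lambda .$$
Since $\Lambda\ge1$, it follows that $M_\tau\le e^{-\ell\Lambda}=\delta^\Lambda e^{-2\Lambda}\le\delta P$.

If instead $\tau>T$, we use $M_T\le1$. Inequality (12) now gives $P\le\mathbb P(\tau>T)+\delta P$. Hence
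$$\mathbb P(\tau>T)\ge(1-\delta)\,\alpha^\kappa e^{-7\delta\Lambda}\ge\alpha^\kappa e^{-10\delta\Lambda}=e^{-\varepsilon}\alpha^{(1+\varepsilon)\kappa}. \qquad∎$$
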